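# A Short Proof of the Regret Bound for Dynamic Rate Selection via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qureshi and Tekin proposed *Dynamic Rate Selection via Thompson Sampling* (DRS-TS) for wireless links whose transmit power varies exogenously. They bounded its regret by a logarithmic term that involves only the neighbors of the optimal rates and is discounted by factors that reflect the power arrivals. We give a short, self-contained proof of this bound, with the same leading constant and the same discount factors. One application of Jensen's inequality controls the posterior odds of underestimating a rate. A linear self-bounding inequality then shows that suboptimal rates lead for a bounded expected number of rounds. The remaining rounds need only tail bounds. No earlier regret theorem or bandit lemma is assumed.**

***Index Terms*—Thompson sampling, contextual unimodal bandits, dynamic rate selection, regret analysis, posterior odds.**

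## I. Introduction

A transmitter that runs on harvested energy, or that must respect a changing interference limit, does not choose its own power. It does choose its rate, and it must learn the best rate for each power from ACK/NAK feedback. Qureshi and Tekin [1] model this task as a contextual *multi-armed bandit* (MAB) whose throughput is unimodal in the rate and monotone in the power. Their algorithm, DRS-TS, runs Thompson sampling around the empirically best rate, called the leader. It caps each posterior sample by samples drawn for higher powers.

Leader-based exploration goes back to Combes and Proutiere [2], and Paladino et al. [3] combined it with Thompson sampling. The main difficulty is to show that a suboptimal arm rarely leads. Trinh et al. [4] prove this by adapting the argument of Kaufmann et al. [5] that the best arm receives polynomially many selections. For the other rounds they adapt the analysis of Agrawal and Goyal [6], which rests on sharp estimates of partial binomial sums. Other analyses of unimodal bandits [7]–[9], and the simplified analysis of a Thompson sampling variant in [10], concern different algorithms.

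The only earlier proof of the DRS-TS bound that we know is the one in [1]. It treats suboptimal leaders by analogy with [4], where each arm has a single, uncapped sample. It also imports two lemmas from [5], one from [11], and a comparison of Bayes-UCB and KL-UCB indices [12]. The proof below needs none of these results.

Several of our steps have precedents. The split according to the leader, and the use of its count as a clock, come from [2]–[4]. The confidence radius is that of [1], which follows [5]. Agrawal and Goyal [6] supply the argument for Lemma 1, the exchange inequality (8), and an estimate of the same kind as Lemma 2. Products of inverse posterior probabilities appear in [13], and a union bound over their sample counts in [14]. Bounding a marginal likelihood from below by Jensen's inequality is familiar from posterior contraction theory [15].

The contributions of this paper are the following:

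- We prove the posterior odds estimate in a few lines, without binomial sums or case distinctions.
- We bound the number of rounds with a suboptimal leader directly, including the effect of the cap. No polynomial lower bound on the selections of a better rate is needed.
- We obtain the full bound of [1], including the case of an infinite divergence, using only textbook inequalities.

## II. Problem Formulation

There are $K$ rates $0<r_1<\dots<r_K$ and $P$ transmit powers. Let $w_r=r/r_K$. A transmission with power $p$ and rate $r$ succeeds with probability $\psi(p,r)$. Its reward is $w_r$ on success and $0$ on failure, so its mean reward is $\mu(p,r)=w_r\psi(p,r)$. As in [1], two structural assumptions hold.

- *Unimodality.* For each $p$, the function $\mu(p,\cdot)$ increases strictly up to a unique optimal rate $r_p^*$ and decreases strictly after it.
- *Monotonicity.* For each $r$, the function $\mu(\cdot,r)$ is nondecreasing.

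Let $\mu_p^*=\mu(p,r_p^*)$ and $\Delta(p,r)=\mu_p^*-\mu(p,r)$. Let $\mathcal N(r)$ be the set of the at most two rates adjacent to $r$.

The sequence of powers $p(1),p(2),\dots$ is arbitrary. In round $t$ the learner sees $p(t)$, selects a rate $r(t)$, and observes the outcome. The regret is
$$R(T)=\sum_{t=1}^T\Delta(p(t),r(t)).$$

We realize the outcomes by giving each power-rate pair its own i.i.d. Bernoulli sequence, independently across pairs. The $n$th use of a pair reveals the $n$th term of its sequence.

## III. The Learning Algorithm

We recall DRS-TS from [1]. Let $N_{q,r}(t)$, $S_{q,r}(t)$ and $\hat\mu_{q,r}(t)$ be the number of uses, the number of successes and the sample mean reward of the pair $(q,r)$ before round $t$. The sample mean of an unused pair is $0$. We omit $t$ when it is clear.

Suppose $p(t)=p$. The *leader* $\ell$ is a maximizer of $\hat\mu_{p,r}$ over $r$, with ties broken arbitrarily. We call $t$ a *$(p,\ell)$-round*. If it is the $k$th such round and $(k-2)/3\in\mathbb N$, then the round is *forced* and $r(t)=\ell$.

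Otherwise, the algorithm draws independent samples
$$\phi_{q,r}\sim Beta(1+S_{q,r},\,1+N_{q,r}-S_{q,r}),\qquad \theta_{q,r}=w_r\phi_{q,r},$$
and forms the *refined samples*
$$\underline\theta_{p,r}=\min_{q\in\{p\}\cup\overline{\mathcal M}_{p,r}}\theta_{q,r},\qquad \overline{\mathcal M}_{p,r}=\{q>p:\ N_{q,r}>N_{p,r}\}.$$
Among the *candidates* $\{\ell\}\cup\mathcal N(\ell)$, it selects the one with the largest refined sample.

For the analysis, we let samples be drawn for all pairs in every round, which does not change the selections. Let $\mathcal F_t$ contain everything determined before the samples of round $t$ are drawn, including the leader.

Whether or not $0\in\mathbb N$, the forcing rule has two properties:

- **(F1)** At most $(B+1)/3$ of the first $B$ $(p,\ell)$-rounds are forced.
- **(F2)** For $k\ge10$, at least $k/6$ of the first $k-1$ $(p,\ell)$-rounds are forced.

## IV. Regret Analysis of DRS-TS

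### A. Preliminaries

Let $d$ be the Bernoulli Kullback-Leibler divergence, and let $d_r(x,y)=d(x/w_r,y/w_r)$. Set $d_r^+(x,y)=d_r(x,y)$ if $x<y$, and $d_r^+(x,y)=0$ otherwise. This function is nonincreasing in $x$ and nondecreasing in $y$.

We use Pinsker's inequality $d(x,y)\ge2(x-y)^2$ and the Chernoff bound
$$\mathbb P(\mathrm{Bin}(n,u)\le s)\le e^{-n\,d(s/n,u)}\qquad(0\le s\le nu).$$
We also use Hoeffding's inequality [16] in maximal form. If $X_1,X_2,\dots$ are i.i.d. in $[0,1]$ with mean $\mu$, and $\bar X_m$ is the average of the first $m$, then for $n,x>0$ and either sign,
$$\mathbb P\big(\exists\, m\ge n:\ \pm(\bar X_m-\mu)\ge x\big)\le e^{-2nx^2}.\tag{1}$$
This is Ville's maximal inequality for the supermartingale $\exp(\pm4xm(\bar X_m-\mu)-2mx^2)$.

Two facts about the posterior are needed.

**Lemma 1.** *For every pair $(q,r)$, every round $t$, all $\lambda,x>0$ and either sign,*
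$$\mathbb P\big(N_{q,r}\,d_r^+(\hat\mu_{q,r},\theta_{q,r})\ge\lambda\mid\mathcal F_t\big)\le e^{-\lambda},\tag{2}$$
$$\mathbb P\big(\pm(\theta_{q,r}-\hat\mu_{q,r})\ge x\mid\mathcal F_t\big)\le e^{-2N_{q,r}x^2}.\tag{3}$$

*Proof.* Drop the indices. Both claims are trivial if $N=0$, so let $N\ge1$. The sample $\phi$ is distributed as the $(S+1)$th smallest of $N+1$ independent uniform variables. Hence, for $u\ge S/N$,
$$\mathbb P(\phi\ge u\mid\mathcal F_t)=\mathbb P(\mathrm{Bin}(N+1,u)\le S)\le\mathbb P(\mathrm{Bin}(N,u)\le S)\le e^{-Nd(S/N,u)}.$$
The event in (2) is either null or equal to $\{\phi\ge u\}$, where $u>S/N$ solves $Nd(S/N,u)=\lambda$. This proves (2). Pinsker's inequality and $w_r\le1$ give the upper tail in (3). Exchanging successes and failures gives the lower tail. ∎

**Lemma 2.** *Let $x,h>0$ and $x+3h\le\psi\le1$. Let $S\sim\mathrm{Bin}(n,\psi)$ with $n\ge0$, and let $\pi=Beta(1+S,1+n-S)$. Then the odds $W=\pi([0,x])/\pi((x,1])$ satisfy*
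$$\mathbb E[W]\le h^{-1}e^{-4h^2n}.$$

*Proof.* Let $L(u)=u^S(1-u)^{n-S}$ and $I=[x+h,x+2h]$. By Jensen's inequality, $1/\int_IL\le h^{-2}\int_I1/L$. Therefore
$$W\le\frac{\int_0^xL(u)\,du}{\int_IL(v)\,dv}\le\frac1{h^2}\int_0^x\!\!\int_I\frac{L(u)}{L(v)}\,dv\,du.$$
For $u\le x$ and $v\in I$, both $v-u$ and $\psi-v$ are at least $h$, so
$$\mathbb E\Big[\frac{L(u)}{L(v)}\Big]=\Big(\psi\frac uv+(1-\psi)\frac{1-u}{1-v}\Big)^n=\Big(1-\frac{(v-u)(\psi-v)}{v(1-v)}\Big)^n\le e^{-4h^2n}.$$
The domain of integration has area at most $h$. ∎

We now define the quantities in the bound of [1]. Fix $\epsilon>0$ and $T\ge3$, and let $f(T)=\log T+\log\log T$. Let
$$\mathcal N'(p,r_p^*)=\{r\in\mathcal N(r_p^*):\ w_r\ge\mu_p^*\}.$$
For $r$ in this set, let
$$D_{p,r}=d_r(\mu(p,r),\mu_p^*),\qquad K_{p,r}^T=\lfloor(1+\epsilon)f(T)/D_{p,r}\rfloor.$$
If $w_r=\mu_p^*$, then $D_{p,r}=\infty$, and we read $1/\infty$ as $0$.

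Let $\tau_{p,r}(s)$ be the $s$th $(p,r_p^*)$-round in which $r$ is selected. The *target power* of that round is the $q\in\overline{\mathcal M}_{p,r}$ with the smallest $\theta_{q,r}$. Let $M$ and $\eta$ be the values of $N_{q,r}$ and $\hat\mu_{q,r}$ in that round, with $M=\eta=0$ if there is no target. Let $Z$ be the number of earlier $(p,r_p^*)$-rounds in which $r_p^*$ was selected. Define
$$E_{p,r}^s=\Big\{\tau_{p,r}(s)\le T,\ \ M\,d_r^+\big(\eta,\ \mu_p^*-\sqrt{6\log T/Z}\,\big)<f(T)\Big\},$$
where the square root is $\infty$ if $Z=0$. The discount factor is
$$\gamma_{p,r}=\frac1{K_{p,r}^T+1}\sum_{s=1}^{K_{p,r}^T+1}\mathbb P(E_{p,r}^s)\in[0,1].$$

The definition in [1] leaves open what happens when the $s$th selection does not occur by round $T$. We count the event as false in that case. Any other convention can only increase $\gamma_{p,r}$, so ours gives the strongest statement.

### B. Main Result

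**Theorem 1** (Qureshi and Tekin [1, Theorem 1]). *For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, the rates and $\psi$, such that for every sequence of powers and every $T\ge3$, DRS-TS satisfies*
$$\mathbb E[R(T)]\le\sum_p\sum_{r\in\mathcal N'(p,r_p^*)}\gamma_{p,r}\frac{(1+\epsilon)\Delta(p,r)}{D_{p,r}}\,\big(\log T+\log\log T\big)+C.$$

Since $\gamma_{p,r}\le1$, this is the bound of [1] with its $O(\log\log T)$ term written out.

### C. Proof of Theorem 1

Only rounds $t\le T$ are counted. We write $O(1)$ for a quantity bounded in terms of $\epsilon$, the rates and $\psi$.

Let $B_{p,\ell}$ be the number of $(p,\ell)$-rounds. Let $V_{p,r}$ be the number of $(p,r_p^*)$-rounds in which $r$ is selected. All gaps are at most $1$, and only candidates are selected, so
$$\mathbb E[R(T)]\le\sum_p\Big(\sum_{\ell\ne r_p^*}\underbrace{\mathbb E[B_{p,\ell}]}_{(\mathbf A)}+\sum_{r\in\mathcal N(r_p^*)}\Delta(p,r)\underbrace{\mathbb E[V_{p,r}]}_{(\mathbf B)}\Big).\tag{4}$$
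We will show that
$$(\mathbf A)=O(1),\tag{5}$$
$$(\mathbf B)\le\begin{cases}\gamma_{p,r}(K_{p,r}^T+1)+O(1)&\text{if }w_r>\mu_p^*,\\ O(1)&\text{if }w_r\le\mu_p^*.\end{cases}\tag{6}$$
Substituting (5) and (6) into (4) proves the theorem. From now on, fix $p$ and write $\mu_r=\mu(p,r)$, $r^*=r_p^*$ and $\mu^*=\mu_p^*$.

#### 1) Bounding (A)

Fix $\ell\ne r^*$ and let $B=B_{p,\ell}$. By unimodality, $\ell$ has a neighbor $a$ with $\mu_a>\mu_\ell$. Set
$$\delta=(\mu_a-\mu_\ell)/5,\qquad y=\mu_\ell+2\delta,$$
and choose an integer $n_0$ with $e^{-2n_0\delta^2}\le1/9$. Every $(p,\ell)$-round has at least one of the following properties:

- (i) It is forced.
- (ii) $\hat\mu_{p,\ell}\ge\mu_\ell+\delta$.
- (iii) The selected rate $r$ has $N_{p,r}<n_0$.
- (iv) Some candidate $r$ has $N_{p,r}\ge n_0$ and $\theta_{p,r}\ge\hat\mu_{p,r}+\delta$.
- (v) It is not forced, and every candidate's refined sample is at most $y$.

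Indeed, suppose (i), (ii) and (v) fail. Since $\ell$ is the leader, the selected rate $r$ satisfies
$$\theta_{p,r}\ge\underline\theta_{p,r}>y>\hat\mu_{p,\ell}+\delta\ge\hat\mu_{p,r}+\delta.$$
So (iii) or (iv) holds.

By (F1), at most $(B+1)/3$ rounds satisfy (i). By (F2) and (1), for $k\ge10$, the probability that the $k$th $(p,\ell)$-round occurs and satisfies (ii) is at most $e^{-k\delta^2/3}$, which is summable. At most $3n_0$ rounds satisfy (iii). By (3), each $(p,\ell)$-round satisfies (iv) with conditional probability at most $3/9$, so (iv) contributes at most $\mathbb E[B]/3$. Thus
$$\mathbb E[B]\le\tfrac23\,\mathbb E[B]+O(1)+\mathbb E[\text{number of rounds satisfying (v)}].\tag{7}$$
Since $B\le T$ is finite, (5) follows once the last term is shown to be $O(1)$.

Consider an unforced $(p,\ell)$-round $t$, and let $Q_t=\mathbb P(\underline\theta_{p,a}>y\mid\mathcal F_t)$. This is positive because $y<\mu_a\le w_a$. Let $U$ be the event that all candidates other than $a$ have refined samples at most $y$. Given $\mathcal F_t$, the event $U$ is independent of $\underline\theta_{p,a}$. If $U$ holds and $\underline\theta_{p,a}>y$, then $a$ is selected. Therefore
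$$\mathbb P(\text{(v)}\mid\mathcal F_t)=(1-Q_t)\,\mathbb P(U\mid\mathcal F_t)\le\Big(\frac1{Q_t}-1\Big)\mathbb P(r(t)=a\mid\mathcal F_t).\tag{8}$$
The last term of (7) is thus at most the expected sum of $1/Q_t-1$ over the unforced $(p,\ell)$-rounds in which $a$ is selected.

We bound this sum pathwise. Let $x=y/w_a$. For $q\ge p$, let $W_q(m)$ be the odds of Lemma 2 at threshold $x$, computed from the first $m$ outcomes of the pair $(q,a)$. Define
$$G_n=\prod_{q\ge p}\Big(1+\sum_{m\ge n}W_q(m)\Big)-1.$$
The refined sample exceeds $y$ exactly when all the samples in its minimum do. Each of those samples is based on at least $N_{p,a}(t)$ outcomes. Hence
$$\frac1{Q_t}=\prod_{q\in\{p\}\cup\overline{\mathcal M}_{p,a}}\big(1+W_q(N_{q,a}(t))\big)\le1+G_{N_{p,a}(t)}.$$
Every selection of $a$ at power $p$ increases $N_{p,a}$, so the sum is at most $\sum_{n\ge0}G_n$.

By monotonicity, for all $q\ge p$,
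$$x+3\delta\le(y+3\delta)/w_a=\psi(p,a)\le\psi(q,a).$$
So Lemma 2 applies with $h=\delta$. The factors of $G_n+1$ depend on different outcome sequences and are therefore independent. With $\rho=e^{-4\delta^2}$ and $c=1/(\delta(1-\rho))$, we obtain
$$\mathbb E[G_n]\le(1+c\rho^n)^P-1\le(1+c)^P\rho^n.$$
This is summable in $n$, which proves (5).

#### 2) Bounding (B)

Consider the $k$th $(p,r^*)$-round, with $10\le k\le T$. Let $Z$ be the number of earlier $(p,r^*)$-rounds in which $r^*$ was selected. By (F2), $k/6\le Z\le k-1$. Set
$$g=\sqrt{6\log k/Z}\le6\sqrt{\log k/k},\qquad\lambda_k=\min\{2\log k,\ \log T\}.$$
Call the round *regular* if

- (a) $\underline\theta_{p,r^*}>\mu^*-g$, and
- (b) $N_{q,r}\,d_r^+(\hat\mu_{q,r},\theta_{q,r})<\lambda_k$ for all pairs $(q,r)$.

The first nine $(p,r^*)$-rounds count as irregular.

We first show that irregular rounds are rare. Whether round $t$ is the $k$th $(p,r^*)$-round is determined by $\mathcal F_t$, so Lemma 1 applies in that round. By (2), the probability that the round occurs and (b) fails is at most $PK(k^{-2}+T^{-1})$.

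If (a) fails, then by monotonicity some $q\ge p$ has $N_{q,r^*}\ge Z$ and $\theta_{q,r^*}\le\mu(q,r^*)-g$. For this $q$,
$$\hat\mu_{q,r^*}\le\mu(q,r^*)-g/2\qquad\text{or}\qquad\theta_{q,r^*}\le\hat\mu_{q,r^*}-g/2.$$
Note that $2Z(g/2)^2=3\log k$. For each $q$, the first alternative has probability at most $(k-1)k^{-3}$, by (1) and a union bound over the values of $Z$. The second has probability at most $k^{-3}$, by (3). So (a) fails with probability at most $Pk^{-2}$. Summing over $k\le T$, the expected number of irregular rounds is $O(1)$.

Now fix $r\in\mathcal N(r^*)$. Suppose $r$ is selected in the $k$th $(p,r^*)$-round, that this round is regular, and that it is $\tau_{p,r}(s)$. The round is not forced, so every $q\in\{p\}\cup\overline{\mathcal M}_{p,r}$ satisfies
$$w_r\ge\theta_{q,r}\ge\underline\theta_{p,r}\ge\underline\theta_{p,r^*}>\mu^*-g.\tag{9}$$
By (b), every such $q$ then satisfies
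$$N_{q,r}\,d_r^+(\hat\mu_{q,r},\mu^*-g)<\lambda_k.\tag{10}$$
Taking $q$ to be the target power will give the factor $\gamma_{p,r}$, and taking $q=p$ will bound $s$.

For constants $\xi>0$ and $k_0$ chosen below, discard each selection of $r$ for which the round is irregular, or $k<k_0$, or $\hat\mu_{p,r}>\mu_r+\xi$. Each value of $N_{p,r}$ occurs in at most one selection of $r$. So by (1), the third condition discards at most $\sum_{n\ge0}e^{-2n\xi^2}$ selections in expectation. In total, $O(1)$ selections are discarded in expectation. We count the retained ones in three cases.

*Case $w_r>\mu^*$.* By continuity, choose $\xi$ with $d_r^+(\mu_r+\xi,\mu^*-\xi)\ge D_{p,r}/(1+\epsilon)$. Choose $k_0$ so that $g\le\xi$ for $k\ge k_0$. For a retained selection, (10) with $q=p$ gives
$$s-1\le N_{p,r}\le(1+\epsilon)\log T/D_{p,r},$$
so $s\le K_{p,r}^T+1$.

Moreover, $g\le\sqrt{6\log T/Z}$ and $\lambda_k<f(T)$. Hence (10) at the target power shows that $E_{p,r}^s$ occurs. If there is no target, $E_{p,r}^s$ occurs because $M=0$. The expected number of retained selections is therefore at most
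$$\sum_{s=1}^{K_{p,r}^T+1}\mathbb P(E_{p,r}^s)=\gamma_{p,r}(K_{p,r}^T+1).$$

*Case $w_r<\mu^*$.* Take $\xi=1$, and choose $k_0$ so that $g\le\mu^*-w_r$ for $k\ge k_0$. Then (9) is impossible, so no selection is retained.

*Case $w_r=\mu^*$.* Take $\xi=\Delta(p,r)/2$. If $k_0$ is large enough, every retained selection has
$$\hat\mu_{p,r}/w_r\le1-\xi<1-k^{-1/3}\le(\mu^*-g)/w_r.$$
Since $d(u,v)\ge(1-u)\log\frac1{1-v}-\log2$, we obtain, after enlarging $k_0$,
$$d_r^+(\hat\mu_{p,r},\mu^*-g)\ge\tfrac\xi3\log k-\log2\ge\tfrac\xi4\log k.$$
Now (10) with $q=p$ and $\lambda_k\le2\log k$ gives $N_{p,r}<8/\xi$. So $O(1)$ selections are retained.

This proves (6), and with it Theorem 1. ∎

## V. Conclusion

We proved the regret bound of Qureshi and Tekin from two elementary facts about the Beta posterior. The odds estimate of Lemma 2, through the self-bounding inequality (7), handles all suboptimal leaders. The single inequality (10) gives both the logarithmic constant and the discount factor.

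The proof also shows what the discount factor measures. Since $E_{p,r}^s$ implies $V_{p,r}\ge s$, we have $\gamma_{p,r}(K_{p,r}^T+1)\le\mathbb E[V_{p,r}]$. Together with (4)–(6), this gives, under our convention,
$$\mathbb E[R(T)]=\sum_p\sum_{r\in\mathcal N'(p,r_p^*)}\Delta(p,r)\,\gamma_{p,r}(K_{p,r}^T+1)+O(1).$$
Thus the bound is tight up to an additive constant, because $\gamma_{p,r}$ is itself defined through the run of the algorithm. Estimating $\gamma_{p,r}$ from the arrival sequence alone is a separate question, which Theorem 1 does not address.
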